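# A converse to Bruck's convergence theorem in infinite dimension. Application to inertial systems with Hessian-driven damping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $H$ be an infinite-dimensional real Hilbert space and $\Gamma$ a bounded coercive linear operator on $H$. Let $\Phi$ be a convex function which has a minimizer and whose gradient is Lipschitz continuous on bounded sets. For fixed $\varepsilon,\beta\ge0$ we consider

$$(\Gamma\text{-DIN})\qquad \varepsilon\ddot x+\Gamma\dot x+\beta\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0,$$

where the Hessian term stands for $\beta\frac{d}{dt}\nabla\Phi(x)$. We prove that the trajectories converge weakly for every such $\Phi$ if and only if $\Gamma$ is self-adjoint. Any nonzero skew part, even of rank two and arbitrarily small norm, produces for suitable $\Phi$ trajectories that tend to infinity, and bounded trajectories with no weak limit.

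For the first-order flow $\varepsilon=\beta=0$ we give two further characterizations. The decay $\Phi(x(t))-\min\Phi=O(t^{-1+\delta})$ holds for all $\Phi$ and all $\delta>0$ if and only if $\Gamma-\Gamma^*$ is compact. Weak convergence holds for all $\Phi$ growing quadratically away from a given infinite-dimensional closed subspace if and only if $\Gamma$ is symmetric on that subspace. The last criterion explains why the system of Alvarez, Attouch, Bolte and Redont converges in the regime where its first-order form has a skew part.

*MSC:* 34G20; 37N40; 47J35; 90C25

*Keywords:* Convex gradient flows; Weak convergence; Hessian-driven damping; Gyroscopic forces; Convex interpolation

## 1. Introduction

Consider a convex function $\Phi$ on a real Hilbert space $H$, and a bounded linear operator $\Gamma$ which is coercive but possibly not self-adjoint. This paper concerns the long-time behaviour of $(\Gamma\text{-DIN})$ and of its first-order case

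$$(\Gamma\text{-SD})\qquad \Gamma\dot x(t)+\nabla\Phi(x(t))=0 .$$

The question comes from the work of Alvarez, Attouch, Bolte and Redont [2] on the system (DIN), which is the case $\varepsilon=1$, $\Gamma=\alpha I$, $\beta>0$. They rewrite (DIN) as a first-order system in $H\times H$. When $\alpha\beta>1$ this is the gradient flow of a convex function, and weak convergence follows from Bruck's theorem [7]. When $\alpha\beta<1$ they record, crediting X. Goudou, the form

$$\dot X+(I+J)\nabla\mathcal G(X)=0, \tag{1}$$

where $\mathcal G$ is again convex and $J$ is a constant skew-adjoint operator [2, Section 6.4.1]. They draw no conclusion from (1). Yet their direct Liapounov analysis shows that these trajectories converge weakly, however large $J$ is.

*Is there a Bruck theorem for* (1)? *If not, what is special about* (DIN)?

Equation (1) is $(\Gamma\text{-SD})$ with $\Gamma=(I+J)^{-1}$. In infinite dimension the answers are as follows.

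- Weak convergence for all convex potentials holds only when $\Gamma$ is self-adjoint. This is true of $(\Gamma\text{-SD})$, of the heavy ball, and with any amount of Hessian-driven damping (Theorem 4.1, Corollary 4.1).
- For $(\Gamma\text{-SD})$, what matters is symmetry along the directions in which the potential may be flat (Theorem 2.2, Corollary 4.2). The first-order form of (DIN) has exactly this property.
- For $(\Gamma\text{-SD})$, the classical $1/t$ estimate in terms of the initial distance characterizes self-adjoint operators (Proposition 5.1). A power of $t$ can be lost if and only if the skew part is not compact (Theorems 5.1 and 5.2).

Let us place these results among earlier ones. Alvarez [1] extended Bruck's theorem to the heavy ball with a self-adjoint damping operator. Baillon's example [5] shows that the convergence need not be strong, but its trajectory still converges weakly. Attouch and Maingé [3] give nonconvergent planar trajectories, in which the rotation comes from a nonpotential force. Bolte and Pauwels [6] construct a nonconvergent planar Hessian Riemannian flow, whose metric depends on the point. One may also view (1) as a gradient method with a relative error, as studied by Vernimmen and Glineur [12]; there the error is chosen freely at each step. Here the force is a convex gradient and the only perturbation is one fixed linear operator, which may have rank two. We know of no earlier result showing that such a perturbation can destroy weak convergence or boundedness.

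The mechanism is geometric. Write $\Gamma=S+K$ with $S^*=S$ and $K^*=-K$. Along $(\Gamma\text{-SD})$, for any minimizer $y$,

$$\frac{d}{dt}\,\frac12\langle S(x-y),x-y\rangle\le-\langle K\dot x,x-y\rangle .$$

If $K$ has rank two, the right-hand side measures the area swept by the projection of $x-y$ on a fixed plane. A spiral of radius $\tau^{-1/2}$ at angle $\tau$ sweeps an infinite area. We couple it with a curve in the remaining dimensions, chosen so that the whole is compatible with a convex potential. The area then pays for a slow drift in one more coordinate.

To pass from a curve to a potential we use a rapidly decreasing speed and a convex extension theorem. This idea is due to Durand-Cartagena and Lemenant [9], for self-contracted curves and ordinary gradient flows. Relaxations of self-contractedness in finite dimension are studied in [8].

Section 2 contains the convergence results and Section 3 the tools for constructing potentials. The divergent trajectories are built in Section 4, and Section 5 deals with the decay of the values. Section 6 returns to (DIN).

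## 2. Convergence of the trajectories: $\Gamma$ symmetric

Throughout, $\Gamma$ is bounded and $\langle\Gamma x,x\rangle\ge\lambda|x|^2$ for some $\lambda>0$. We set

$$S=\tfrac12(\Gamma+\Gamma^*),\qquad K=\tfrac12(\Gamma-\Gamma^*),\qquad |x|_S^2=\langle Sx,x\rangle,\qquad \omega(x,y)=\langle Kx,y\rangle .$$

The norm $|\cdot|_S$ is an equivalent Hilbert norm. We say that $\Gamma$ is *symmetric on* a subspace $V$ if $\omega$ vanishes on $V\times V$. The potentials satisfy

$$(\mathcal H)\qquad\begin{cases}\Phi \text{ is convex and differentiable, and } \operatorname{Argmin}\Phi\ne\emptyset,\\ \nabla\Phi\text{ is Lipschitz continuous on bounded sets.}\end{cases}$$

As in [2, Section 6], no Hessian is needed. A *trajectory* of $(\Gamma\text{-DIN})$ is a function $x\in\mathcal C^1([0,+\infty[;H)$ such that, with $p=\nabla\Phi(x)$, the function $w=\varepsilon\dot x+\beta p$ is $\mathcal C^1$ and

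$$\dot w+\Gamma\dot x+p=0 .$$

Put $E(t)=\Phi(x(t))-\min\Phi$. The function $p$ is locally Lipschitz, and $\langle\dot p,\dot x\rangle\ge0$ almost everywhere by monotonicity. Hence

$$\frac{d}{dt}\Big(\frac\varepsilon2|\dot x|^2+E\Big)=-\langle S\dot x,\dot x\rangle-\beta\langle\dot p,\dot x\rangle\le-\lambda|\dot x|^2\quad\text{a.e.} \tag{2}$$

In particular $\dot x\in L^2(0,+\infty;H)$. When $\varepsilon>0$ or $\varepsilon=\beta=0$, this bound and the Cauchy–Lipschitz theorem give a unique global trajectory for all Cauchy data. Convexity also gives

$$E\le\langle p,x-y\rangle\qquad\text{for all }y\in\operatorname{Argmin}\Phi. \tag{3}$$

**Lemma 2.1** (Opial [10]). *Let $x:[0,+\infty[\to H$ and let $Z\subset H$ be nonempty. Suppose that every weak sequential cluster point of $x(t)$ as $t\to+\infty$ lies in $Z$, and that $|x(t)-y|_S$ has a finite limit for every $y\in Z$. Then $x(t)$ converges weakly to a point of $Z$.*

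### 2.1. The self-adjoint case

The next result is essentially known [1,2,7]. We include the usual argument to cover all values of the parameters.

**Theorem 2.1.** *If $\Gamma=\Gamma^*$ and $\Phi$ satisfies $(\mathcal H)$, every trajectory of $(\Gamma\text{-DIN})$ is bounded and converges weakly to a minimizer.*

**Proof.** For a minimizer $y$, set $h=\frac12|x-y|_S^2+\langle w,x-y\rangle-\beta E$. Then

$$\dot h=-\langle p,x-y\rangle+\varepsilon|\dot x|^2\le-E+\varepsilon|\dot x|^2 .$$

By (2) and (3), $h\ge\frac\lambda2|x-y|^2-C|x-y|$. So $x$ is bounded, $h$ converges, and $E\in L^1$.

The nonincreasing function $\frac\varepsilon2|\dot x|^2+E$ is integrable, hence tends to $0$. Since $x$ is bounded, for some large $L$ we have $\min\Phi\le\Phi(x-p/L)\le\Phi(x)-|p|^2/(2L)$, so $p\to0$. Thus $w\to0$ and $|x-y|_S$ converges. Weak cluster points are minimizers by lower semicontinuity, and Lemma 2.1 applies. □

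### 2.2. Symmetry along the flat directions

Given a closed subspace $V$, consider the growth condition

$$(\mathcal H_V)\qquad \Phi(x)-\min\Phi\ge\mu\operatorname{dist}(x-x^*,V)^2\quad\text{for all }x\in H,$$

for some $\mu>0$ and some minimizer $x^*$. All minimizers then lie in $x^*+V$, so the choice of $x^*$ is immaterial.

**Theorem 2.2.** *Suppose that $\Gamma$ is symmetric on $V$ and that $\Phi$ satisfies $(\mathcal H)$ and $(\mathcal H_V)$. Then every trajectory of $(\Gamma\text{-SD})$ converges weakly to a minimizer, and $E(t)=o(1/t)$.*

**Proof.** Let $y$ be a minimizer and write $x-y=u+z$ with $u\in V$, $z\in V^\perp$. Then $\mu|z|^2\le E$. Since $\omega(\dot u,u)=0$,

$$\omega(\dot x,x-y)=\frac{d}{dt}\omega(z,u)+\omega(2\dot u+\dot z,z).$$

Set $h=\frac12|x-y|_S^2+\omega(z,u)$. By (3),

$$\dot h=\langle\Gamma\dot x,x-y\rangle-\omega(2\dot u+\dot z,z)\le-E+2\|K\||\dot x||z|\le-\frac E2+\frac{2\|K\|^2}{\mu}|\dot x|^2 .$$

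As $z$ is bounded, $h\ge\frac\lambda2|x-y|^2-C|x-y|$. Hence $x$ is bounded, $h$ converges and $E\in L^1$. Being nonincreasing, $E$ is $o(1/t)$. It follows that $z\to0$ and that $|x-y|_S$ converges. We conclude by Lemma 2.1. □

## 3. Construction of convex potentials

### 3.1. From a curve to a potential

We use the following extension theorem. Its version for finite sets is the interpolation theorem of [11].

**Lemma 3.1** (Azagra, Le Gruyer and Mudarra [4, Theorem 2.4]). *Let $Z\subset H$, $f:Z\to\mathbb R$, $p:Z\to H$ and $L>0$ satisfy*

$$f(x)-f(y)-\langle p(y),x-y\rangle\ge\frac1{2L}|p(x)-p(y)|^2\qquad(x,y\in Z). \tag{4}$$

*Then there is a convex $\Phi:H\to\mathbb R$ with $L$-Lipschitz gradient such that $\Phi=f$ and $\nabla\Phi=p$ on $Z$.*

In the next lemma, $c$ is the prescribed curve and $-n$ the prescribed direction of the gradient.

**Lemma 3.2.** *Let $\tau_0\ge0$, $A\ge1$, $g\in[0,1]$ and $R(\tau)=e^{g\tau}$. Let $c,n:[\tau_0,+\infty[\to H$ be $\mathcal C^1$, with*

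$$|n|\le A,\qquad |n'|\le A,\qquad |c'|\le AR,\qquad \langle n,c'\rangle\ge R/A. \tag{5}$$

*Let $v>0$ be a $\mathcal C^1$ function such that $\Lambda=-v'/v$ is nondecreasing, $\Lambda\ge4A^3$, and $N=\sup|v'|<+\infty$. Suppose that, for $\sigma\ge\tau\ge\tau_0$,*

$$\langle n(\tau),c(\sigma)-c(\tau)\rangle\ge\frac{12A^5R(\tau)}{\Lambda(\tau)}\min(\sigma-\tau,1),\qquad -\langle n(\tau),c(\tau)\rangle\ge\frac{12A^5R(\tau)}{\Lambda(\tau)}. \tag{6}$$

*Then there is a convex $\Phi$ with $8A^3N$-Lipschitz gradient such that $\Phi(0)=\min\Phi=0$ and*

$$\nabla\Phi(c(\tau))=-v(\tau)n(\tau),\qquad \Phi(c(\tau))=f(\tau):=\int_\tau^{\infty}v\,\langle n,c'\rangle\,ds .$$

**Proof.** By (6), $c$ is injective and avoids $0$. We check (4) on $Z=\{0\}\cup c([\tau_0,+\infty[)$ with $L=8A^3N$, prescribing the value $0$ and the gradient $0$ at the origin.

Put $P=vn$. Since $|P'|\le Av(1+\Lambda)\le2A|v'|$,

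$$|P(\sigma)-P(\tau)|\le2A|v(\sigma)-v(\tau)|. \tag{7}$$

For $s\ge\tau$ we have $v(s)\le v(\tau)e^{-\Lambda(\tau)(s-\tau)}$, and also $v\ge v|v'|/N$. Together with (5) this gives

$$\frac{v(\tau)^2}{2AN}\le f(\tau)\le\frac{2A^2v(\tau)R(\tau)}{\Lambda(\tau)}. \tag{8}$$

For $y=c(\tau)$ and $x=c(\sigma)$, the left-hand side of (4) is

$$D=f(\sigma)-f(\tau)+\langle P(\tau),c(\sigma)-c(\tau)\rangle=\int_\tau^\sigma\langle P(\tau)-P(s),c'(s)\rangle\,ds .$$

Set $\delta=1/(4A^3)$.

1. *Case $\sigma\le\tau+\delta$* (which includes $\sigma<\tau$). The integrand equals

$$(v(\tau)-v(s))\langle n(s),c'(s)\rangle+v(\tau)\langle n(\tau)-n(s),c'(s)\rangle .$$

The second term has modulus at most $A^2R(s)v(\tau)|s-\tau|$. For all $s\le\tau+\delta$, the bound $\Lambda\ge4A^3$ yields $|v(\tau)-v(s)|\ge2A^3v(\tau)|s-\tau|$. The integrand therefore has the sign of $s-\tau$, and its modulus is at least $|v(\tau)-v(s)|/(2A)$. Using $|v'|\le N$, we get

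$$D\ge\frac1{2A}\Big|\int_\tau^\sigma(v(\tau)-v(s))\,ds\Big|\ge\frac{(v(\tau)-v(\sigma))^2}{4AN}.$$

With (7), this is (4).

2. *Case $\sigma>\tau+\delta$.* By (6) and (8),

$$D\ge(3A^2-2A^2)\frac{v(\tau)R(\tau)}{\Lambda(\tau)}\ge\frac{v(\tau)^2}N,$$

while $|P(\sigma)-P(\tau)|\le2Av(\tau)$. Again (4) holds.

For $y=c(\tau)$ and $x=0$, the second inequality of (6) and (8) show in the same way that the left-hand side of (4) is at least $v(\tau)^2/N$. For $y=0$ and $x=c(\tau)$, (4) follows from the lower bound in (8). Lemma 3.1 now gives $\Phi$, and $0$ is a minimizer because $\nabla\Phi(0)=0$. □

### 3.2. Two model spaces

For $k>0$ we define two real Hilbert spaces, each with a bilinear form $b$:

- $\mathbb M_k=\mathbb C\times L^2(1,+\infty)\times\mathbb R$, with $b\big((\xi,\eta,u),(\xi_1,\eta_1,u_1)\big)=\operatorname{Re}\big((1+ik)\xi\overline{\xi_1}\big)+\langle\eta,\eta_1\rangle+uu_1$;
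- $\mathbb N_k$, a separable infinite-dimensional complex Hilbert space, with $b(x,y)=\operatorname{Re}\big((1+ik)\langle x,y\rangle_{\mathbb C}\big)$, the Hermitian product being linear in $x$.

A model *embeds* in a subspace $V$ if there is a real-linear map $T$ from the model into $V$ with $\langle\Gamma Tx,Ty\rangle=b(x,y)$. Such a map is an isometry for $|\cdot|_S$.

**Lemma 3.3.** (i) *If $V$ is closed and infinite-dimensional and $\Gamma$ is not symmetric on $V$, some $\mathbb M_k$ embeds in $V$.*

(ii) *If $K$ is not compact, some $\mathbb N_k$ embeds in $H$.*

**Proof.** Orthonormality refers here to $|\cdot|_S$. Given finitely many vectors $e_j$, the conditions $\langle Se_j,x\rangle=\omega(e_j,x)=0$ define a closed subspace of finite codimension.

(i) Choose orthonormal $e_1,e_2\in V$ with $k:=\omega(e_1,e_2)>0$. Then choose unit vectors $e_3,e_4,\dots$ in $V$, each satisfying the above conditions relative to its predecessors. Send $1,i\in\mathbb C$ to $e_1,e_2$, and an orthonormal basis of $L^2\times\mathbb R$ to $(e_j)_{j\ge3}$.

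(ii) Let $W$ be closed of finite codimension, with orthogonal projection $P_W$. The operator $K-P_WKP_W$ has finite rank, so $\|P_WKP_W\|$ is bounded below by a positive constant independent of $W$. Hence there is $k>0$ such that every such $W$ contains an orthonormal pair $e,e'$ with $\omega(e,e')\ge k$. Moving $e'$ to $-e'$ through unit vectors of $W$ orthogonal to $e$, we can arrange $\omega(e,e')=k$.

Choose such pairs successively, each satisfying the above conditions relative to the earlier vectors. If $(x_j)$ is a complex orthonormal basis of $\mathbb N_k$, send $(x_j,ix_j)$ to the $j$-th pair. □

## 4. Divergence of the trajectories: $\Gamma$ nonsymmetric

### 4.1. A spiral in $\mathbb M_k$

The following lemma is the core of the paper.

**Lemma 4.1.** *Let $k>0$. There are two $\mathcal C^3$ curves $\gamma:[2,+\infty[\to\mathbb M_k$ such that $\gamma',\gamma'',\gamma'''$ are bounded, $\inf|\gamma'|>0$, and, for some $c_0>0$ and all $\sigma\ge\tau\ge2$,*

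$$\begin{aligned}b\big(\gamma'(\tau),\gamma(\sigma)-\gamma(\tau)\big)&\ge c_0\tau^{-2}\big(\min(\sigma-\tau,1)+|\gamma(\sigma)-\gamma(\tau)|\big),\\ -b\big(\gamma'(\tau),\gamma(\tau)\big)&\ge c_0\tau^{-2}\big(1+|\gamma(\tau)|\big).\end{aligned} \tag{9}$$

*The first curve is bounded, and its weak cluster points form a nondegenerate segment. The last coordinate of the second curve is positive and increases to $+\infty$.*

**Proof.** We take $\gamma(\tau)=\big(a\tau^{-1/2}e^{i\tau},\eta(\tau),u(\tau)\big)$, with $a>0$ small. We write $h=\sigma-\tau$ and $\varrho=\sqrt{\tau/\sigma}$.

*Step 1. The component $\eta$.* Let $\psi(s)=s^3e^{-s}$ for $s\ge0$ and $\psi(s)=0$ for $s<0$, and put $\psi_\tau=\psi(\cdot-\tau)$. Since $\psi\in H^3(\mathbb R)$, the curve $\tau\mapsto\psi_\tau$ is $\mathcal C^3$ in $L^2(1,+\infty)$, with derivatives of constant nonzero norm. It tends weakly to $0$.

We have $\langle\psi_\tau,\psi_\sigma\rangle=\varphi(h)$, where $\varphi$ is even and, for $h\ge0$,

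$$\varphi(h)=\tfrac38e^{-h}(15+15h+6h^2+h^3),\qquad -\varphi'(h)=\tfrac38e^{-h}(3h+3h^2+h^3).$$

Thus $-\varphi'\ge0$ on $[0,+\infty[$, and $-\varphi'(h)\ge h/3$ on $[0,1]$.

Set $T_0=2\log(1+12/k)$. Fix a smooth, even, compactly supported $\chi$ with $0\le\chi\le1$, $|\chi'|\le1$, and $\chi=1$ on $[-T_0,T_0]$. On $[1,+\infty[^2$ define the symmetric kernels

$$r(\tau,\sigma)=\chi\Big(\log\frac\sigma\tau\Big)\frac{\cos(\sigma-\tau)}{\sqrt{\sigma\tau}},\qquad q=\frac1{36}(1-\partial_\tau)^4(1-\partial_\sigma)^4r .$$

We have $|q|\le C/\sqrt{\sigma\tau}$, and $q$ vanishes unless $\sigma/\tau$ lies in a fixed compact subset of $]0,+\infty[$. Hence $\sup_\tau\int|q(\tau,\sigma)|\,d\sigma<+\infty$. By Schur's test, $q$ is the kernel of a bounded self-adjoint operator $Q$ on $L^2(1,+\infty)$.

For any smooth $F$ which is bounded together with its derivatives, four integrations by parts give

$$\int\psi_\tau(s)\,(1-\partial_s)^4F(s)\,ds=6F(\tau).$$

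Applying this in each variable, we obtain $\langle Q\psi_\tau,\psi_\sigma\rangle=r(\tau,\sigma)$.

Choose $a>0$ with $a^2\|Q\|\le1/2$ and $m:=ka^2\le1$, and set

$$\eta(\tau)=(I-a^2Q)^{1/2}\psi_\tau .$$

Then $\eta$ is bounded together with its first three derivatives, $\inf|\eta'|>0$, and $\eta(\tau)\rightharpoonup0$. Moreover,

$$\langle\eta(\tau),\eta(\sigma)\rangle=\varphi(h)-a^2r(\tau,\sigma).$$

*Step 2. The first two components.* Let $\gamma_0=(a\tau^{-1/2}e^{i\tau},\eta,0)$. With $\chi$ evaluated at $\log(\sigma/\tau)$,

$$b(\gamma_0(\tau),\gamma_0(\sigma))=\varphi(h)+\frac{a^2}{\sqrt{\sigma\tau}}\big[(1-\chi)\cos h+k\sin h\big].$$

Differentiating in $\tau$ gives

$$b(\gamma_0'(\tau),\gamma_0(\sigma))=-\varphi'(h)+\frac{m\varrho}\tau\Big[-\cos h-\frac{\sin h}{2\tau}+\frac Zk\Big],$$

where

$$Z=(1-\chi)\Big(\sin h-\frac{\cos h}{2\tau}\Big)+\frac{\chi'\cos h}\tau .$$

In particular,

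$$b(\gamma_0'(\tau),\gamma_0(\tau))=-m/\tau. \tag{10}$$

Now let $\sigma\ge\tau\ge2$. We have $|Z|\le3$, and $Z=0$ unless $\varrho\le e^{-T_0/2}=k/(k+12)$. So in all cases $\varrho|Z|/k\le(1-\varrho)/4$. Consequently

$$b(\gamma_0'(\tau),\gamma_0(\sigma)-\gamma_0(\tau))\ge-\varphi'(h)+\frac m\tau\Big[1-\varrho\cos h-\frac{\varrho\sin h}{2\tau}-\frac{1-\varrho}4\Big].$$

If $h\le1$, the term containing $\sin h$ contributes at least $-h/8$, which is absorbed by $-\varphi'(h)$.

If $h\ge1$, we use

$$\cos h+\frac{\sin h}{2\tau}\le1+\frac1{8\tau^2},\qquad \frac{1-\varrho}\varrho\ge\sqrt{1+1/\tau}-1\ge\frac1{3\tau}.$$

The second inequality gives $\varrho/(8\tau^2)\le(1-\varrho)/4$. In both cases we obtain

$$b(\gamma_0'(\tau),\gamma_0(\sigma)-\gamma_0(\tau))\ge\frac m{2\tau}(1-\varrho). \tag{11}$$

We also note that $1-\varrho\ge h/(2\sigma)\ge\min(h,1)/(4\tau)$. Since $\gamma_0$ is bounded and Lipschitz, $|\gamma_0(\sigma)-\gamma_0(\tau)|\le C\min(h,1)$.

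*Step 3. The component $u$.* This component adds $u'(\tau)(u(\sigma)-u(\tau))$ to the left-hand side of (11), and $u'(\tau)u(\tau)$ to that of (10).

For the first curve, take $u=\frac{\sqrt m}4\sin\log\tau$. Since

$$|\sin\log\sigma-\sin\log\tau|\le\min\big(2,\,2\log(1/\varrho)\big)\le4(1-\varrho),$$

we have $|u'(\tau)(u(\sigma)-u(\tau))|\le m(1-\varrho)/(4\tau)$. Also $|u'u|\le m/(16\tau)$. As $u$ is bounded and Lipschitz, (9) follows. The weak cluster points form the segment $\{0\}\times\{0\}\times[-\sqrt m/4,\sqrt m/4]$.

For the second curve, take $u=\sqrt{m\log\tau}$. Then $u'\ge c\tau^{-2}$ for some $c>0$, so

$$u'(\tau)(u(\sigma)-u(\tau))\ge c\tau^{-2}|u(\sigma)-u(\tau)|.$$

Moreover $u'u=m/(2\tau)$ and $|\gamma(\tau)|=O(\sqrt{\log\tau})$. Again (9) follows. □

### 4.2. The main theorem

**Theorem 4.1.** *Let $V$ be an infinite-dimensional closed subspace of $H$ on which $\Gamma$ is not symmetric. Let $\varepsilon,\beta\ge0$ and $L>0$. There are convex functions $\Phi_1,\Phi_2$, with $L$-Lipschitz gradients, minimal at $0$ and satisfying $(\mathcal H_V)$, such that:*

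(i) *$\Phi_1$ is coercive, and $(\Gamma\text{-DIN})$ with potential $\Phi_1$ has a bounded trajectory whose weak cluster points form a nondegenerate segment;*

(ii) *$(\Gamma\text{-DIN})$ with potential $\Phi_2$ has a trajectory with $|x(t)|\to+\infty$.*

**Proof.** By Lemma 3.3(i) we may regard either curve $\gamma$ of Lemma 4.1 as a curve in $V$. It satisfies (9) with $b=\langle\Gamma\cdot,\cdot\rangle$ and a possibly smaller $c_0$. Put

$$v(\tau)=e^{-\tau^4},\qquad d=v\gamma',\qquad c=\gamma+\beta d,\qquad n=\Gamma\gamma'+\varepsilon d' .$$

Then $\Lambda=4\tau^3$ and $\sup_{s\ge\tau}(|d|+|d'|+|d''|)(s)=o(\tau^{-2})$. So (5) holds for large $\tau$, with $g=0$ and a fixed $A$. Furthermore,

$$\langle n(\tau),c(\sigma)-c(\tau)\rangle=\langle\Gamma\gamma'(\tau),\gamma(\sigma)-\gamma(\tau)\rangle+\varepsilon\langle d'(\tau),\gamma(\sigma)-\gamma(\tau)\rangle+\beta\langle n(\tau),d(\sigma)-d(\tau)\rangle .$$

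The last two terms are $o(\tau^{-2})\big(\min(\sigma-\tau,1)+|\gamma(\sigma)-\gamma(\tau)|\big)$, uniformly in $\sigma\ge\tau$. Likewise,

$$\langle n,c\rangle=\langle\Gamma\gamma',\gamma\rangle+o(\tau^{-2})(1+|\gamma|).$$

Since $1/\Lambda=o(\tau^{-2})$, (9) implies (6) on $[\tau_0,+\infty[$ for $\tau_0$ large. Increasing $\tau_0$, we may also assume $\Lambda\ge4A^3$ and $8A^3N\le L/2$. Let $\Phi$ be the function given by Lemma 3.2.

Define $\tau(t)$ by $\dot\tau=v(\tau)$, $\tau(0)=\tau_0$. It exists for all $t\ge0$ and tends to $+\infty$. Set $\zeta(t)=\gamma(\tau(t))$ and $x(t)=c(\tau(t))$. Then $\dot\zeta=d$ and $\ddot\zeta=vd'$, so that

$$x=\zeta+\beta\dot\zeta,\qquad p:=\nabla\Phi(x)=-vn=-(\varepsilon\ddot\zeta+\Gamma\dot\zeta).$$

It follows that

$$\varepsilon\ddot x+\Gamma\dot x=\Big(1+\beta\frac d{dt}\Big)(\varepsilon\ddot\zeta+\Gamma\dot\zeta)=-p-\beta\dot p .$$

Thus $x$ is a trajectory of $(\Gamma\text{-DIN})$. It lies in $V$, and $x-\zeta\to0$, so it has the announced behaviour.

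Finally, add $\frac L8\operatorname{dist}(\cdot,V)^2$ to $\Phi$. In case (i), add also $\frac L8\operatorname{dist}(\cdot,B)^2$, where $B$ is a ball centred at $0$ which contains the trajectory. These terms and their gradients vanish at $0$ and along $x$. They provide $(\mathcal H_V)$ and coercivity, and the gradient remains $L$-Lipschitz. □

Combining Theorem 4.1 with Theorems 2.1 and 2.2 gives two characterizations.

**Corollary 4.1.** *Let $H$ be infinite-dimensional and fix $\varepsilon,\beta\ge0$. The following are equivalent:*

(a) *$\Gamma$ is self-adjoint;*

(b) *for every $\Phi$ satisfying $(\mathcal H)$, every trajectory of $(\Gamma\text{-DIN})$ is bounded;*

(c) *for every $\Phi$ satisfying $(\mathcal H)$, every bounded trajectory of $(\Gamma\text{-DIN})$ converges weakly.*

**Corollary 4.2.** *Let $V$ be an infinite-dimensional closed subspace. The trajectories of $(\Gamma\text{-SD})$ converge weakly for every $\Phi$ satisfying $(\mathcal H)$ and $(\mathcal H_V)$ if and only if $\Gamma$ is symmetric on $V$.*

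## 5. Decay of the values along $(\Gamma\text{-SD})$

### 5.1. The classical estimate

**Proposition 5.1.** *Let $H$ be infinite-dimensional. There is a constant $C=C(\Gamma)$ such that*

$$tE(t)\le C\operatorname{dist}(x(0),\operatorname{Argmin}\Phi)^2\qquad(t\ge0), \tag{12}$$

*for all $\Phi$ satisfying $(\mathcal H)$ and all trajectories of $(\Gamma\text{-SD})$, if and only if $\Gamma$ is self-adjoint.*

**Proof.** If $\Gamma=\Gamma^*$, (3) gives $tE(t)\le\int_0^tE\le\frac12|x(0)-y|_S^2$ for every minimizer $y$.

Suppose that $\Gamma\ne\Gamma^*$ and that (12) holds. Take $\Phi=\Phi_2$ and the trajectory $x$ constructed in Theorem 4.1, with $\varepsilon=\beta=0$. Then $E>0$. Extending the coordinate $u$ to $H$ gives a continuous linear form $\ell$ such that $\ell(x(t))$ is positive and increases to $+\infty$.

Fix $T>0$, and put $\delta=E(T)/\ell(x(T))$ and $\nu=E(T)/4$. Let $\theta(s)=|s|$ for $|s|\ge\nu$, and $\theta(s)=(s^2+\nu^2)/(2\nu)$ otherwise. The function

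$$M(a,b)=\tfrac12\big(a+b+\theta(a-b)\big)$$

is convex, $\mathcal C^{1,1}$, nondecreasing in each variable, and at least $\max(a,b)$. Therefore $\widetilde\Phi=M(\Phi,\delta\ell-\nu)$ satisfies $(\mathcal H)$, and its minimum is $\widetilde\Phi(0)=0$.

On $[0,T]$ we have $\Phi(x)\ge\delta\ell(x)$, so $\widetilde\Phi$ and $\Phi$ have the same value and gradient at $x(t)$. The trajectory $\tilde x$ of $\widetilde\Phi$ starting at $x(0)$ thus coincides with $x$ on $[0,T]$.

By (12), there is $T'>T$ with $\widetilde\Phi(\tilde x(T'))=\nu$. Then $\delta\ell(\tilde x(T'))\le2\nu$, that is, $\ell(\tilde x(T'))\le\ell(x(T))/2$. By the Cauchy–Schwarz inequality, (2) and (12),

$$\frac{\ell(x(T))^2}{4\|\ell\|^2}\le|\tilde x(T')-x(T)|^2\le\frac{T'E(T)}\lambda=\frac{4T'\nu}{\lambda}\le\frac{4C}\lambda|x(0)|^2 .$$

This fails for large $T$. □

### 5.2. Compact skew part

**Theorem 5.1.** *Let $K$ be compact and let $\Phi$ satisfy $(\mathcal H)$. For every trajectory of $(\Gamma\text{-SD})$ and every $\delta>0$,*

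$$|x(t)|=O(t^\delta),\qquad E(t)=O(t^{-1+\delta})\qquad(t\to+\infty).$$

**Proof.** We may assume $\Phi(0)=\min\Phi=0$. Put $R(t)=1+\max_{[0,t]}|x|$. On $[0,t]$, (3) gives $E\le\|\Gamma\||\dot x|R(t)$. With (2), this yields $\dot E\le-E^2/(C_0R(t)^2)$ on $[0,t]$, where $C_0=\|\Gamma\|^2/\lambda$. Hence

$$tE(t)\le C_0R(t)^2. \tag{13}$$

It is therefore enough to show that $R(t)=O(t^\delta)$ for all $\delta>0$, and we may suppose $R\to+\infty$.

We claim that, for each fixed $N>1$,

$$\limsup_{t\to+\infty}\frac1{R(t)^2}\int_t^{Nt}E\le2\|\Gamma\|. \tag{14}$$

Take $t_j\to+\infty$ realizing the upper limit. Set $R_j=R(t_j)$ and $Y_j(s)=x(t_js)/R_j$ for $s\in[1,N]$. We have $|Y_j(1)|\le1$, and $\int_1^N|Y_j'|^2\le C_0/\lambda$ by (2) and (13). Along a subsequence, $Y_j\rightharpoonup Y$ in $H^1(1,N;H)$, and so $Y_j(s)\rightharpoonup Y(s)$ for every $s$.

For $\theta\ge0$ and $R_j\ge\theta$, convexity gives $\Phi(\theta Y_j(s))\le\theta E(0)/R_j$. By weak lower semicontinuity, $\theta Y(s)$ is a minimizer for every $\theta\ge0$. We may thus use (3) at time $t_js$ with $y=R_jY(s)$. Writing $W_j=Y_j-Y$, we obtain

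$$\begin{aligned}\frac1{R_j^2}\int_{t_j}^{Nt_j}E&\le-\int_1^N\langle\Gamma Y_j',W_j\rangle\\&\le\frac12|W_j(1)|_S^2-\int_1^N\langle SY',W_j\rangle+\int_1^N\langle Y_j',KW_j\rangle .\end{aligned}$$

The first term is at most $2\|\Gamma\|$, and the second tends to $0$ by weak convergence. Since $K$ is compact, $KW_j(s)\to0$ strongly for every $s$. The $W_j$ are uniformly bounded, so $KW_j\to0$ in $L^2$, and the third term tends to $0$ as well. This proves (14).

For $t$ larger than some $t_N$, (2), (13) and (14) now give

$$\lambda\int_t^{Nt}s|\dot x(s)|^2ds\le tE(t)+\int_t^{Nt}E\le(C_0+3\|\Gamma\|)R(t)^2 .$$

By the Cauchy–Schwarz inequality,

$$R(Nt)\le\big(1+C_1\sqrt{\log N}\big)R(t)\qquad(t\ge t_N),$$

with $C_1$ independent of $N$. Choose $N$ with $1+C_1\sqrt{\log N}\le N^\delta$ and iterate. □

### 5.3. Noncompact skew part

**Theorem 5.2.** *If $K$ is not compact, there are $\kappa>0$, $c_1>0$, a convex $\Phi$ with Lipschitz gradient and minimal at $0$, and a trajectory of $(\Gamma\text{-SD})$ such that, for all $t\ge0$,*

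$$|x(t)|\ge c_1(1+t)^\kappa,\qquad E(t)\ge c_1(1+t)^{-1+2\kappa}.$$

**Proof.** By Lemma 3.3(ii), we may work in some $\mathbb N_k\subset H$. Realize it as $L^2(\mathbb R,\nu;\mathbb C)$, where $\nu$ is the probability measure

$$d\nu(\theta)=(2\pi)^{-1/2}e^{-\theta^2/2}\big(1+\theta e^{-\theta^2/2}\big)\,d\theta .$$

Let $U(\tau)$ be the function $\theta\mapsto e^{i\theta\tau}$. The curve $U$ is smooth with bounded derivatives, and $b(U(\tau),U(\tau+h))=\phi(h)$, where

$$\phi(h)=e^{-h^2/2}+k_1he^{-h^2/4},\qquad k_1=\frac k{2\sqrt2}.$$

For $g\in\,]0,1]$ and $\tau\ge0$, set $c=e^{g\tau}U$ and $n=\Gamma(gU+U')$. Then $\langle n,c'\rangle=(1+g^2)e^{g\tau}$, so (5) holds for some $A$. Moreover,

$$-\langle n(\tau),c(\tau)\rangle=e^{g\tau}(k_1-g),\qquad \langle n(\tau),c(\tau+h)-c(\tau)\rangle=e^{g\tau}F_g(h),$$

with $F_g(h)=e^{gh}\big(g\phi(h)-\phi'(h)\big)+k_1-g$. At $g=0$,

$$F_0(h)=he^{-h^2/2}+k_1\big[1-(1-h^2/2)e^{-h^2/4}\big].$$

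This function is positive for $h>0$, with $F_0'(0)=1$ and $F_0(+\infty)=k_1$. Hence $F_0\ge2m\min(h,1)$ on $[0,+\infty[$ for some $m>0$.

We have $F_g(0)=0$. Because of the Gaussian decay, $F_g\to F_0$ and $F_g'\to F_0'$ uniformly on $[0,+\infty[$ as $g\to0$. Fix $g\in\,]0,k_1[$ so small that $F_g\ge m\min(h,1)$. Then (6) holds with $v=e^{-\Lambda\tau}$ for a sufficiently large constant $\Lambda$.

Lemma 3.2 provides $\Phi$ with

$$\nabla\Phi(c)=-e^{-(\Lambda+g)\tau}\Gamma c',\qquad \Phi(c)=\frac{1+g^2}{\Lambda-g}e^{-(\Lambda-g)\tau}.$$

Define $\tau(t)$ by $e^{(\Lambda+g)\tau}=1+(\Lambda+g)t$. Then $x(t)=c(\tau(t))$ solves $(\Gamma\text{-SD})$, and the two estimates hold with $\kappa=g/(\Lambda+g)$. □

## 6. Application to Hessian-driven damping

### 6.1. The first-order form of (DIN) when $\alpha\beta<1$

Let $\alpha,\beta>0$ with $\alpha\beta<1$, and put

$$k=\sqrt{\frac{1-\alpha\beta}{\alpha\beta}},\qquad J(x,z)=k(z,-x),\qquad \mathcal G(x,z)=\beta\Phi(x)+\frac\alpha2|z|^2 .$$

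With $z=-(\dot x+\beta\nabla\Phi(x))/(k\alpha)$, the system (DIN) becomes (1) for $X=(x,z)$. (The factor $\alpha$ in $\mathcal G$ is omitted in [2]; it is needed to match system (25) there.) The corresponding operator is $\Gamma=(I+J)^{-1}=(I-J)/(1+k^2)$.

This operator is symmetric on $V=H\times\{0\}$, and $\mathcal G$ satisfies $(\mathcal H_V)$. Theorem 2.2 therefore recovers the weak convergence proved in [2] directly from the form (1). On the other hand, the skew part of $\Gamma$ is invertible. Theorems 4.1 and 5.2 then give the following.

**Corollary 6.1.** *Let $H$ be infinite-dimensional and let $J$ be as above, with any $k>0$. There is a convex function $\mathcal G$ on $H\times H$, with Lipschitz gradient and with a minimizer, for which* (1) *has a trajectory escaping to infinity at a polynomial rate. There is another such function for which* (1) *has a bounded trajectory with no weak limit.*

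Convexity of $\mathcal G$ is thus not enough. The trajectories of (DIN) converge because $J$ only couples the position with a variable in which $\mathcal G$ is strongly convex.

### 6.2. Gyroscopic forces

Let $e_1,e_2$ be orthonormal vectors in an infinite-dimensional $H$, and let $\alpha>0$, $\beta\ge0$ and $k\ne0$. Consider

$$\ddot x+\alpha\dot x+k\big(\langle\dot x,e_1\rangle e_2-\langle\dot x,e_2\rangle e_1\big)+\beta\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0 .$$

The added force acts in a single plane and does no work, so the energy balance (2) is that of (DIN). Nevertheless, by Theorem 4.1, there is a convex potential with a minimizer for which a trajectory tends to infinity. This happens however large $\alpha$ and $\beta$ are and however small $|k|$ is. The Lipschitz constant of $\nabla\Phi$ may also be taken arbitrarily small.

### 6.3. Remarks

*6.3.1.* Our counterexamples use infinitely many dimensions. Their potentials are of class $\mathcal C^{1,1}$, which is the setting of [2, Theorem 6.3]; we do not claim that they are $\mathcal C^2$.

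*6.3.2.* When $K$ is compact and nonzero and $H$ is infinite-dimensional, Proposition 5.1 excludes a uniform $1/t$ estimate, while Theorem 5.1 excludes the loss of a power of $t$. We do not know whether each individual trajectory then satisfies $E(t)=O(1/t)$. We have not determined the best exponent $\kappa$ in Theorem 5.2.
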